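# Constant-Factor Optimal Play in Request-Response Games with Costs: Tight Memory Bounds for a Fixed Number of Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a request-response game with costs, each of $d$ request-response pairs has its own cost function, and Player 0 minimizes the largest cost incurred between a request and its answer. The standard optimal strategy stores the cost of every open request and has about $b^d$ memory states, where $b$ is the optimal cost. We ask how many states are needed to come within a constant factor of $b$.

For every fixed $d\ge2$, positive edge costs, and memory that is updated along edges, the answer is $\Theta((\log b)^{d-1})$. This many states always suffice for a factor $2^{O(d)}$, however large the arena is, and in the worst case they are necessary for every constant factor. If zero costs are allowed, the same bounds hold with $b$ replaced by the number of vertices times the largest edge cost. In contrast, factors sufficiently close to one require $\Omega(b^{d-1})$ states. As an application, we obtain the corresponding tight bound $\Theta((\log n)^k)$ for reachability games with $n$ vertices and a fixed number $k$ of counters.

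## 1 Introduction

A request-response condition demands that every request is eventually answered [5]. Weinert [7] made this condition quantitative by giving each of the $d$ request-response pairs a cost function on the edges. One request may then be measured in time, say, and another one in energy. The cost of a play is the supremum of the costs incurred between requests and their answers, and Player 0 aims to minimize it.

Weinert solves these games by a quantitative reduction to vertex-ranked games. The reduction records the cost of each open request up to the cap $\beta=d2^dnW$, where $n$ is the number of vertices and $W$ is the largest edge cost. It yields optimal strategies of size $O(n\beta^dd2^d)$. As costs are given in binary, this bound is exponential even for fixed $d$. At the other extreme, $d2^d$ states suffice to answer every request, but such a strategy may be arbitrarily more expensive than an optimal one.

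We study the range between these extremes: *How much memory does Player 0 need in order to be within a constant factor of the optimal cost $b$?*

Simply rounding the recorded costs does not work, since a request may accumulate its cost over many cheap edges, each of which is lost in the rounding. A smaller quantitative reduction does not help either. Such a reduction keeps all costs below $b$ apart, and a vertex-ranked game has at most one finite cost per vertex. Already with one pair and $O(\log b)$ vertices, Player 1 can produce $\Omega(b)$ different costs by adding up powers of two. The reduction then needs $\Omega(b/\log b)$ memory states. Thus, a small strategy has to keep the costs low without measuring them.

Tradeoffs between cost and memory have been studied for related games. Weinert and Zimmermann [8] exhibit a gradual tradeoff in a family of parity games with costs, which have a single cost function and a growing number of colors. The theory of regular cost functions considers games with several counters that are incremented and reset. There, memory depending only on the number of counters suffices in certain cases if the bound may be replaced by some function of it [1, 3].

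The work closest to ours is that of Fijalkow, Horn, Kuperberg, and Skrzypczak [2]. They show that no such tradeoff exists for one counter together with a reachability condition. With suitable parameters, their games require $\Omega(\log n/\log\log n)$ states for a constant factor. Their upper bound for general arenas with $k$ counters is $(b+1)^k$. We are not aware of an earlier polylogarithmic upper bound for a constant factor.

**Contributions.** For every fixed $d\geq 2$ and every sufficiently large constant factor, we determine the required memory up to a multiplicative constant. For positive costs it is $\Theta((\log b)^{d-1})$, and in general it is $\Theta((\log nW)^{d-1})$. In particular, for fixed $d$ there are constant-factor optimal strategies whose number of states is polynomial in the binary description of the game.

Section 2 contains the definitions. In Section 3 we construct small strategies for games whose counters are reset in a nested fashion. This is the technical core of the paper. It starts from two standard devices, weighted sums of objectives and doubling and halving a scale, and it uses the current vertex to recover most of the information that the strategy does not store. In Section 4 we derive the upper bound for request-response games with costs and prove the matching lower bound. We also deduce from a result of Wang [6] that factors close to one require $\Omega(b^{d-1})$ states. In Section 5 we apply our results to the reachability games of [2].

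## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$. All logarithms are binary.

### 2.1 Arenas and Strategies

An *arena* $(V,V_0,V_1,E,v_I)$ is a finite directed graph without terminal vertices, with an initial vertex $v_I$ and a partition of $V$ into the vertices of Player 0 (she) and those of Player 1 (he). We allow parallel edges, which can be removed by subdivision. A *play* is an infinite path from $v_I$. A *strategy* for Player 0 selects an outgoing edge after each play prefix ending in $V_0$.

A strategy has *size* at most $m$ if it is implemented by a set $S$ of $m$ memory states, an initial state, an update function $S\times E\to S$, and a next-move function $V_0\times S\to E$. Thus memory is updated along edges, as in [2, 8]. In [7] it is updated along vertices. Our lower bounds hold in that model as well. Our upper bounds hold there with an additional factor $n$ for storing the previous vertex, or without that factor if every edge is subdivided.

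### 2.2 Request-Response Games with Costs

A *request-response game with costs* consists of an arena, pairs $(Q_c,P_c)_{c\in[d]}$ of sets of vertices, and cost functions $\mathrm{Cost}_c\colon E\to\mathbb N$. A visit to $Q_c$ is a *request*. Its cost is the sum of $\mathrm{Cost}_c$ up to the first visit to $P_c$ at the same or a later position, and it is $\infty$ if there is no such visit. The cost of a play is the supremum of the costs of its requests. The cost of a strategy is the supremum of the costs of the plays consistent with it.

The *optimal cost* $b$ is the least cost of a strategy for Player 0. We only consider games in which it is finite. A strategy is *$C$-optimal* if its cost is at most $Cb$. A game is *positive* if $\mathrm{Cost}_c(e)\ge1$ for all $c$ and $e$. We let $n=|V|$, and we let $W$ be the maximum of $1$ and the largest edge cost.

**Proposition 1** ([7]). *If the optimal cost is finite, then it is at most $d2^dnW$.*

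Zero costs can be removed by a perturbation.

**Lemma 2.** *Let $\mathcal G$ have optimal cost $b$, let $C\ge1$ be an integer, and let $N=nd(b+2)^d$. Obtain $\mathcal G'$ by replacing each $\mathrm{Cost}_c$ with $(C+1)N\cdot\mathrm{Cost}_c+1$. Then $\mathcal G'$ has optimal cost at most $(C+1)Nb+N$, and every $C$-optimal strategy for $\mathcal G'$ is $C$-optimal for $\mathcal G$.*

*Proof.* Record for each pair whether it has an open request and, if so, the cost in $[b+1]$ incurred by the oldest one. Ensuring cost at most $b$ then becomes a safety condition together with $d$ Büchi conditions. Hence $\mathcal G$ has an optimal strategy of size at most $d(b+2)^d$.

This strategy answers every request within $N$ edges. Otherwise a vertex and a memory state would repeat while the request is open, and Player 1 could repeat that cycle forever. This gives the bound on the optimal cost of $\mathcal G'$.

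In $\mathcal G$, a $C$-optimal strategy for $\mathcal G'$ therefore has cost at most $Cb+C/(C+1)$. The claim follows since costs are integers. ∎

## 3 Nested Counter Games

A *nested counter game* is an arena with counters $0,\dots,k$. Each edge $e$ has an increment $w_j(e)\in\mathbb N$ for each counter $j$, and it *resets* some of the counters. We require that an edge resetting counter $j$ also resets all counters greater than $j$.

A *$j$-block* is a finite infix of a play in which no edge, except possibly the last one, resets counter $j$. Its cost is the sum of $w_j$ over its edges. The cost of a play is the supremum of the costs of its blocks, and the cost of a strategy is defined as before.

**Theorem 3.** *Let $b=2^\lambda$ for an integer $\lambda\ge1$. If Player 0 has a strategy of cost at most $b$ in a nested counter game with counters $0,\dots,k$, then she has one of cost at most $384^kb$ and size at most $k!\,(288\lambda)^k$.*

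We first describe the idea for $k=1$. Player 0 maintains a budget $\tau$ for counter 0, which is a multiple of some power $2^p$. She also maintains a budget $zu$ for counter 1, where $u$ is about $b/\log b$. Until she can revise these budgets, she minimizes the single cost $w_0/2^p+w_1/u$, which requires no further memory.

Each such phase may waste $O(2^p)$ on counter 0 and $O(u)$ on counter 1. She raises $p$ when $\tau$ has dropped sufficiently, and she lowers $p$ when $z$ drops or counter 1 is reset. Two potentials show that the total waste is $O(b)$ on each counter.

There are far too many triples $(\tau,p,z)$ to store. However, if she revises her triple whenever the potentials permit, then only $O(\log b)$ triples remain possible at each vertex. For $k>1$ the construction is iterated, with the weighted sum taking the role of counter 0.

For the proof we subdivide edges so that all increments are at most one and edges with resets have no increments. This does not change the cost of plays. A strategy for the subdivided arena yields one of the same size for the original arena by composing updates.

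### 3.1 Plans and Their Revisions

Let $M$ be the least power of two with $M\ge\lambda$. Then $M<2\lambda\le b$, so $u=b/M$ is a power of two. Define
$$T_1=16b,\qquad T_{i+1}=32uT_i,\qquad D_i=\log T_i .$$
We have $D_i\le i(\lambda+5)\le 6iM$. Let $h(p)=2^p-1$. We write $\lceil t\rceil_p$ for the least multiple of $2^p$ that is at least $t$, so $\lceil t\rceil_p\le t+h(p)$ for $t\in\mathbb N$.

An *$i$-record* is a triple $(\tau,p,z)$ of natural numbers such that $p\le D_i$, $z\le M$, $2^p$ divides $\tau$, and $\tau+5h(p)\le6T_i$. We call $p$ its *scale*. Its two *potentials* are
$$\Phi=\tau+5h(p),\qquad \Psi=2z+D_i-p .$$
The *fresh* $i$-record $f_i(z)=(T_i,D_i,z)$ has $\Psi=2z$.

A *plan* of length $\ell\le k$ is a sequence $x=(x_1,\dots,x_\ell)$ in which $x_i=(\tau_i,p_i,z_i)$ is an $i$-record. It induces *merged costs* $m_0,\dots,m_\ell$ on the edges, given by $m_0=16w_0$ and
$$m_i(e)=\begin{cases}\infty&\text{if }p_i=0\text{ and }m_{i-1}(e)>0,\\[2pt] T_i\bigl(u\,2^{-p_i}m_{i-1}(e)+w_i(e)\bigr)&\text{otherwise.}\end{cases}$$
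These values lie in $\mathbb N\cup\{\infty\}$, and every nonzero value is at least 16. The function $m_i$ depends only on $x_1,\dots,x_i$.

We use $\varepsilon$ for a dummy edge without increments and resets. Let $e$ be an edge or $\varepsilon$, and let $x$ and $x'$ be plans of length $\ell$. If $e$ resets counter 0, then $x'$ is a *revision of $x$ along $e$* of *level* 0. For $1\le i\le\ell$, it is a revision of $x$ along $e$ of level $i$ if the following hold, where $p_i$ and $m_{i-1}$ refer to $x$.

* **(R1)** The edge $e$ does not reset counter $i-1$, and $x'_j=x_j$ for all $j<i$.
* **(R2)** $\Phi(x'_i)+h(p_i)+m_{i-1}(e)/2\le\Phi(x_i)$.
* **(R3)** For every counter $j$ with $i\le j\le\ell$ that $e$ does not reset, $\Psi(x'_j)\le\Psi(x_j)$. For $j=i$ this inequality is strict.

Next, we define when Player 0 can keep to a plan. For plans of length $\ell$, a *configuration* $(v,y)$ consists of a vertex and budgets $y=(y_{\ell+1},\dots,y_k)\in[b+1]^{k-\ell}$ for the counters that the plan does not cover. We define *validity* of a plan at a configuration, together with a game $\mathcal H(x)$, by induction on the length.

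The empty plan is valid at $(v,y)$ if Player 0 has a strategy from $v$ of cost at most $b$ under which, for each $j\ge1$, every $j$-block at the start of the play costs at most $y_j$.

For a plan $x$ of length $\ell$, the positions of $\mathcal H(x)$ are triples $(v,t,y)$, where $(v,y)$ is a configuration and $t\in\mathbb N$. A round from $(v,t,y)$ proceeds as follows.

1. If $x$ is not valid at $(v,y)$, then Player 0 loses.
2. The owner of $v$ picks an edge $e$ from $v$ to some $v'$. Let $y'_j=b$ if $e$ resets $j$, and let $y'_j=y_j-w_j(e)$ otherwise. If some $y'_j$ is negative, then Player 0 loses.
3. If some revision of $x$ along $e$ is valid at $(v',y')$, then Player 0 may *stop*, in which case she wins.
4. If she does not stop, she loses if $e$ resets counter $\ell$ or if $m_\ell(e)>t$. Otherwise the game continues from $(v',t-m_\ell(e),y')$.

Player 0 wins all infinite plays of $\mathcal H(x)$.

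Finally, a plan $(x,(\tau,p,z))$ is valid at $(v,y)$ if Player 0 wins $\mathcal H(x)$ from $(v,\tau,(zu,y))$. By the first rule, this implies that $x$ is valid at $(v,(zu,y))$.

By induction on $\ell$, increasing $t$ or entries of $y$ preserves both validity and winning positions. We refer to this as *monotonicity*.

**Lemma 4.** *If a plan $x$ of length $\ell$ is valid at $(v,y)$, then Player 0 wins $\mathcal H(x)$ from $(v,T_{\ell+1},y)$. In particular, if $\ell<k$ and $x$ is valid at $(v,(zu,y'))$, then $(x,f_{\ell+1}(z))$ is valid at $(v,y')$.*

*Proof.* The second claim follows from the first by the definition of validity. We prove the first by induction on $\ell$.

For $\ell=0$, Player 0 follows a strategy witnessing validity and stops at the first edge that resets counter 0. The remainder of that strategy witnesses validity at every configuration reached, including the one at which she stops. Before she stops, the total $m_0$-cost is at most $16b=T_1$.

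Now let $\ell\ge1$, let $x=(x^-,(\tau,p,z))$, and let $h=h(p)$. Player 0 simulates a winning strategy for $\mathcal H(x^-)$ from $(v,\tau,(zu,y))$. Let $\alpha$ and $\gamma$ be the sums of $m_{\ell-1}$ and of $w_\ell$, respectively, over the edges played so far. As long as she has not stopped, she maintains that
$$\alpha\le28h,\qquad \gamma<u,\qquad\text{and counter $\ell$ has not been reset.}\tag{1}$$
The simulated position is winning, and its first two budgets are $\tau-\alpha$ and $zu-\gamma$. By monotonicity, $x$ is therefore valid at the current configuration.

Let $e$ be the next edge, leading to $v'$, and let $\mu=m_{\ell-1}(e)$. Let $(y'_\ell,y')$ be the updated budgets in the simulation. They are non-negative since the simulated strategy is winning.

*Case 1: The simulated strategy stops.* Then some revision $\tilde x$ of $x^-$ along $e$ is valid at $(v',(y'_\ell,y'))$. Let $z'=M$ if $e$ resets $\ell$, and let $z'=z$ otherwise. We have $y'_\ell\le z'u$. By monotonicity and the induction hypothesis, $(\tilde x,f_\ell(z'))$ is valid at $(v',y')$. Since $\Psi(f_\ell(z))\le\Psi(x_\ell)$, it is a revision of $x$ along $e$. Player 0 stops.

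If Case 1 does not apply, then $e$ does not reset $\ell-1$, and $(v',t',(y'_\ell,y'))$ is winning in $\mathcal H(x^-)$, where $t'=\tau-\alpha-\mu\geq 0$. Consider replacing $x_\ell$ with $(\lceil t'\rceil_{p'},p',z')$ for some $p'\le D_\ell$ and $z'\le M$ with $z'u\ge y'_\ell$. This triple has $\Phi\le t'+6h(p')$. Hence it satisfies (R2) for level $\ell$ provided that
$$6h(p')\le4h+\alpha+\mu/2.\tag{2}$$
In that case it is an $\ell$-record, and the resulting plan is valid at $(v',y')$ by monotonicity.

*Case 2: Case 1 does not apply, and $e$ resets $\ell$ or $\gamma+w_\ell(e)=u$.* Let $p'=\max\{p-1,0\}$. Then $h(p')\le h/2$, which gives (2). If $e$ resets $\ell$, take $z'=M$, and (R3) is void. Otherwise $y'_\ell=(z-1)u\ge0$, and we take $z'=z-1$. Then $\Psi$ decreases, so (R3) holds. Player 0 stops.

*Case 3: Neither case applies, and $\alpha+\mu>28h$.* As $\alpha+\mu\le\tau\le6T_\ell\le28h(D_\ell)$, we have $p<D_\ell$. Take $p'=p+1$ and $z'=z$, so that $\Psi$ decreases. Since $h(p')=2h+1$, inequality (2) follows from $\alpha+\mu\ge16h+12$. For $h\ge1$ the latter holds because $28h\ge16h+12$. For $h=0$ it holds because nonzero merged costs are at least 16. Player 0 stops.

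If no case applies, she continues, and (1) still holds. If $p=0$, then (1) implies that $m_{\ell-1}$ vanishes on all edges so far, so none of them has infinite $m_\ell$-cost. Thus their total $m_\ell$-cost is at most $T_\ell(28u+u)\le T_{\ell+1}$, and she does not lose by the fourth rule. ∎

### 3.2 Counting Reduced Plans

A plan is *reduced* at a configuration if it is valid there and none of its revisions along $\varepsilon$ is valid there. Let $N_\ell$ be the maximal number of plans of length $\ell$ that are reduced at a single configuration. Clearly, $N_0\le1$.

There are quadratically many pairs $(p,z)$ in terms of $M$. The next lemma shows that each record nevertheless contributes only a linear factor.

**Lemma 5.** *For $1\le\ell\le k$ we have $N_\ell\le144\,\ell M\,N_{\ell-1}$.*

*Proof.* Fix a configuration $(v,y)$ for plans of length $\ell$, and let $D=D_\ell$. For a plan $x$ of length $\ell-1$, let $I(x)$ be the set of all $z\le M$ such that $x$ is reduced at $(v,(zu,y))$. Validity of $x$ and validity of each of its revisions are monotone in $z$, so $I(x)$ is an interval. Each $z$ lies in $I(x)$ for at most $N_{\ell-1}$ plans $x$.

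Fix $x$. We call an $\ell$-record $r$ valid, or reduced, if $(x,r)$ is so at $(v,y)$. Validity of $(\tau,p,z)$ does not depend on $p$ and is monotone in $\tau$ and $z$. By considering revisions of level $\ell$, we obtain the following.

> $(*)$ If $(\tau,p,z)$ is reduced, then no valid record has both $\Phi\le\tau+4h(p)$ and a smaller value of $\Psi$.

We establish three properties of reduced records.

*(a) Every reduced record $(\tau,p,z)$ has $z\in I(x)$. If $M\notin I(x)$, it also has $\Psi<2(\max I(x)+1)$.*

Suppose that a revision $x'$ of $x$ along $\varepsilon$ is valid at $(v,(z_0u,y))$. By Lemma 4, $(x',f_\ell(z_0))$ is valid at $(v,y)$. This plan is a revision of $(x,(\tau,p,z))$ unless $\Psi(\tau,p,z)<2z_0$. As $\Psi(\tau,p,z)\ge2z$, there is no such $x'$ for $z_0=z$. Since $x$ is valid at $(v,(zu,y))$, we obtain $z\in I(x)$. If $M\notin I(x)$, then such an $x'$ exists for $z_0=\max I(x)+1$, which gives the second claim.

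*(b) For each $p$ and $z$, at most eight records $(\tau,p,z)$ are reduced.*

For $p=D$, the bound $\Phi\le6T_\ell$ leaves fewer than eight values of $\tau$. Let $p<D$, and suppose that $(\tau,p,z)$ and $(\tau',p,z)$ are reduced with $\tau'\le\tau-8\cdot2^p$. Then $(\lceil\tau'\rceil_{p+1},p+1,z)$ has
$$\Phi\le\tau'+12h(p)+6\le\tau+4h(p).$$
It is a valid record with smaller $\Psi$ than $(\tau,p,z)$, contradicting $(*)$.

*(c) If $(\tau,p,z)$ and $(\tau',p',z')$ are reduced and $z'<z$, then $p-p'\le3+2(z-z')$.*

We may assume $p\ge3$. If $\tau'\le\tau+h(p)$, then $(\lceil\tau'\rceil_{p-1},p-1,z-1)$ has
$$\Phi\le\tau+h(p)+6h(p-1)\le\tau+4h(p).$$
It is a valid record with smaller $\Psi$ than $(\tau,p,z)$, contradicting $(*)$. Hence $\tau'\ge\tau+2^p$. The valid record $(\tau,p-3,z)$ therefore has $\Phi\le\tau+5\cdot2^{p-3}\le\tau'$. Applying $(*)$ to $(\tau',p',z')$ yields $2z-(p-3)\ge2z'-p'$, as claimed.

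Now suppose there is a reduced record, and let $z_1>\dots>z_s$ be the third components of the reduced records. Let $p_g$ and $q_g$ be the largest and the smallest scale that occur with $z_g$. By (c), the number of pairs $(p,z)$ that occur is at most
$$\sum_{g=1}^s(p_g-q_g+1)=s+(p_s-q_1)+\sum_{g=1}^{s-1}(p_g-q_{g+1})\le4s+2(z_1-z_s)+D-q_1 .$$
By the first part of (a), this is at most $6|I(x)|+D$. If $M\notin I(x)$, the second part gives $2z_1+D-q_1<2(\max I(x)+1)$, and the bound improves to $6|I(x)|$.

Summing over all $x$ and using (b), we obtain
$$N_\ell\le8\bigl(6(M+1)+D\bigr)N_{\ell-1}\le 8(12M+6\ell M)N_{\ell-1}\le144\,\ell M\,N_{\ell-1}.\qquad∎$$

### 3.3 From Plans to Strategies

We now let Player 0 maintain a reduced plan of length $k$. For such plans a configuration is just a vertex.

*Proof of Theorem 3.* For a plan $x$ of length $k$ that is valid at $v$, let $t(v,x)$ be the least $t$ such that Player 0 wins $\mathcal H(x)$ from $(v,t)$. By Lemma 4 we have $t(v,x)\le T_{k+1}$. Fix a winning strategy $\sigma_{v,x}$ from that position.

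To *reduce* a valid plan, we repeatedly replace it by a valid revision along $\varepsilon$, chosen by some fixed rule, as long as one exists. This terminates, as each replacement decreases $\sum_j\Psi(x_j)$.

The empty plan is valid at $(v_I,(b,\dots,b))$ by assumption. By Lemma 4, the plan $(f_1(M),\dots,f_k(M))$ is valid at $v_I$. Player 0 starts by reducing it.

At a vertex $v$ with plan $x$, she plays the first round of $\sigma_{v,x}$. Let $e$ be the edge taken, leading to $v'$. If $\sigma_{v,x}$ stops, she replaces $x$ by a fixed revision along $e$ that is valid at $v'$. Otherwise she keeps $x$. In that case $x$ is valid at $v'$, the edge $e$ resets no counter, and
$$m_k(e)+t(v',x)\le t(v,x).\tag{3}$$
In both cases she then reduces her plan at $v'$.

*Size.* Number the reduced plans at each vertex separately. The current vertex and the number of the current plan determine her move. The edge taken and that number determine the next number. By Lemma 5, the size of the strategy is at most $N_k\le k!\,(144M)^k\le k!\,(288\lambda)^k$.

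*Cost.* View a play consistent with the strategy as a sequence of *steps*, each of which is an edge or a revision along $\varepsilon$. The *level* of a step is the level of its revision, or $k+1$ if the plan is kept. By (R1) and since resets are nested, an edge that resets counter $j$ has level at most $j$.

An *$i$-run* is a finite, possibly empty sequence of consecutive steps of level greater than $i$. The first $i$ records do not change during an $i$-run, and hence neither does $m_i$. We claim that
$$m_i(\pi)\le384^{k-i}\,T_{i+1}\quad\text{for every $i$-run $\pi$.}\tag{4}$$

For $i=k$, this follows by summing (3). Let $i<k$, assume (4) for $i+1$, and let $A=384^{k-i-1}$. Write $\pi=\pi_0e_1\pi_1\cdots e_r\pi_r$, where the $e_g$ are the steps of level $i+1$ and the $\pi_g$ are $(i+1)$-runs. Let $\Phi_g$ and $p_g$ be the potential $\Phi$ and the scale of the $(i+1)$-st record during $\pi_g$.

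By the induction hypothesis, $m_{i+1}(\pi_g)\le32AuT_{i+1}$. By the definition of $m_{i+1}$, this gives $m_i(\pi_g)\le32A\cdot2^{p_g}$, and it gives $m_i(\pi_g)=0$ if $p_g=0$. In either case, $m_i(\pi_g)\le64A\,h(p_g)$. Moreover, (R2) yields
$$h(p_{g-1})+m_i(e_g)/2\le\Phi_{g-1}-\Phi_g ,$$
and we have $h(p_r)\le\Phi_r$. Summing up, $m_i(\pi)\le64A\,\Phi_0\le384A\,T_{i+1}$. This proves (4).

Consider a $j$-block. As resetting edges have no increments, we may assume that none of its edges resets $j$. Then none of them resets a smaller counter either.

If $j=0$, the steps spanned by the block form a 0-run. By (4), its cost is at most $384^kT_1/16=384^kb$.

Let $j\ge1$. Within the block, the sum $\Psi(x_1)+\dots+\Psi(x_j)$ decreases at every step of level at most $j$, by (R1) and (R3). It is unchanged at all other steps. Since it lies between $0$ and $j(2M+6jM)\le8j^2M$, there are at most $8j^2M$ steps of level at most $j$. Each of them contributes at most $1\le u$ to the cost.

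These steps split the block into at most $8j^2M+1$ many $j$-runs. As $T_jw_j\le m_j$, each run contributes at most $32\cdot384^{k-j}u$ by (4). Hence the cost of the block is at most
$$9j^2M\cdot33\cdot384^{k-j}u=297j^2\,384^{k-j}\,b\le384^kb.\qquad∎$$

## 4 Memory in Request-Response Games with Costs

We return to request-response games with costs. We first transfer Theorem 3 to them and then show that the resulting bound is tight.

### 4.1 The Upper Bound

Requests are not answered in a nested fashion. We obtain nested resets by ordering the open requests by age. This is a variant of the classical appearance record, which is also the usual way of making counters hierarchical in the theory of cost functions. Here it only loses a factor $d$.

**Theorem 6.** *Let $C_d=2d\cdot384^{d-1}$, and let $\mathcal G$ be a request-response game with costs with $d$ pairs and finite optimal cost $b$.*

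1. *If $\mathcal G$ is positive and $b\ge1$, then Player 0 has a $C_d$-optimal strategy of size at most $3\,d!\,(d-1)!\,(288\log 2b)^{d-1}$.*
2. *In general, she has a $C_d$-optimal strategy of size $O((\log 2nW)^{d-1})$, where the implied constant depends only on $d$.*

*Proof.* 1) We extend the arena by a queue $q_0,\dots,q_{s-1}$ of the pairs that have an open request. At the initial vertex and upon entering any vertex $v$, we remove each $c$ with $v\in P_c$. We then append, in increasing order, each $c$ with $v\in Q_c\setminus P_c$ that is not yet present. There are at most $3\,d!$ queues.

We define a nested counter game with counters $0,\dots,d-1$ on the extended arena. An edge $e$ taken with queue $q_0,\dots,q_{s-1}$ has increment $w_j=\mathrm{Cost}_{q_j}(e)$ for $j<s$, and $w_j=0$ otherwise. It resets counter $j$ if $j\ge s$ or if it removes one of $q_0,\dots,q_j$. These resets are nested.

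During a $j$-block of positive cost, the pair $q_j$ does not change, and it is not answered before the end of the block. So the cost of the block is at most the cost of a request. Hence Player 0 has a strategy of cost at most $b$ in the nested counter game.

Conversely, consider a play of finite cost $B$ in that game and a stay of a pair $c$ in the queue. The position of $c$ never increases. An edge that resets the counter of its current position either removes $c$ or decreases its position. Thus every finite sequence of consecutive edges taken while $c$ is at position $j$ is a $j$-block. As costs are positive, the stay is finite, and its $\mathrm{Cost}_c$ is at most $dB$. So the play has cost at most $dB$ in $\mathcal G$.

Now apply Theorem 3 with $k=d-1$ and the power of two satisfying $b<2^\lambda\le2b$, and add the queue to the memory.

2) Apply Lemma 2 with $C=C_d$. By Proposition 1, the optimal cost $b'$ of the resulting positive game satisfies $\log(b'+1)=O(\log2nW)$ for fixed $d$. If $b'\ge1$, the first part applies. If $b'=0$, then playing optimally amounts to avoiding all sets $Q_c\setminus P_c$. This is a safety condition, for which one memory state suffices. ∎

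### 4.2 The Lower Bound

No constant factor, however large, allows an asymptotic improvement of Theorem 6.

**Theorem 7.** *For all $d\ge2$ and $C\ge1$ there is a family of positive request-response games with costs with $d$ pairs and unbounded finite optimal costs $b$, such that $\log nW=\Theta(\log b)$ and every $C$-optimal strategy has size $\Omega((\log b)^{d-1})$. The implied constants depend only on $d$ and $C$.*

We take from [2] the idea of a token that must cross a line, that is thrown back by resets, and that moves on several scales. We combine it with a bidding mechanism and bound the *average* number of memory states per position. This yields a logarithmic bound, and it allows us to multiply the bounds for $d-1$ lines.

Let $k=d-1$, let $K\ge1$, and let $L=2^K$. The game $\mathcal G_K$ has a sink and a *hub* for each $(p_1,\dots,p_k)\in[L]^k$. It starts at the hub $(0,\dots,0)$. A *round* from a hub proceeds as follows.

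1. Player 1 picks a coordinate $i\in\{1,\dots,k\}$.
2. Player 0 picks a *bid* $j\in\mathbb N$ with $2^j\le p_i+1$.
3. Player 1 either *accepts*, which replaces $p_i$ with $p_i+2-2^j$, or he *refuses* and replaces $p_i$ with a value of his choice that is at least $p_i+2^j$. All coordinates greater than $i$ are set to zero.
4. If now $p_i\ge L$, the play moves to the sink. Otherwise it moves to an *outcome vertex*, which records the new hub, the coordinate $i$, and the decision of Player 1. From there it moves to the new hub.

A round has at most four edges. Every pair is requested at every hub. Pair 0 is answered only at the sink. Pair $i\ge1$ is answered at the sink, at outcome vertices of acceptances in coordinate $i$, and at outcome vertices of rounds in coordinates less than $i$.

An *$i$-refusal* is a refusal in coordinate $i$ that does not lead to the sink. Let $N=4(L(K+1)+1)^k$. The edge of an $i$-refusal costs $N$ for pair $i$. All other costs are 1.

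**Lemma 8.** *Player 0 has a strategy that reaches the sink within $N$ edges and allows at most $K$ many $i$-refusals without an intermediate answer to pair $i$. The optimal cost of $\mathcal G_K$ lies between $N$ and $(K+1)N$.*

*Proof.* In coordinate $i$, she bids the number $j$ of $i$-refusals since the last answer to pair $i$, or since the start if there was none. Let $\theta$ be the value of $p_i$ at that time. Then $p_i\ge\theta+2^j-1$. So the bid is legal, we have $j\le K$, and an acceptance leads to a value of at least $\theta+1$.

Hence there are at most $L(K+1)$ rounds in coordinate $i$ without an intermediate round in a smaller coordinate. By induction on $i$, there are fewer than $(L(K+1)+1)^i$ rounds in coordinates $1,\dots,i$ altogether. This proves the first claim and the upper bound on the cost. For the lower bound, Player 1 makes a 1-refusal in the first round. ∎

**Lemma 9.** *Let $C\ge1$, let $a\ge2$ be an integer with $2^{a-1}-1\ge4Ca$, and let $K=aq+1$ for an integer $q\ge1$. Let $\sigma$ be a finite-state strategy for Player 0 in $\mathcal G_K$ that always reaches the sink and, for each $i$, allows at most $C(K+1)$ many $i$-refusals without an intermediate answer to pair $i$. Then $\sigma$ has size at least $(q/2^{a+2})^k$.*

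*Proof.* A *situation* is a pair of a hub and a memory state that occurs in a play consistent with $\sigma$. A situation determines the bid that $\sigma$ would make in each coordinate. Let $R_i(s)$ be the set of situations reachable from $s$ under $\sigma$ by zero or more rounds in coordinates at least $i$.

We show by downward induction on $i\le k+1$ that
$$|R_i(s)|\ge(qL/2^{a+2})^{k+1-i}\quad\text{if the coordinates $i,\dots,k$ of $s$ are zero.}\tag{5}$$
Since there are $L^k$ hubs, the case $i=1$ proves the lemma. The case $i=k+1$ is trivial.

Let $i\le k$, and let $X$ be the set of situations in $R_i(s)$ whose coordinates greater than $i$ are zero. For $x\in X$, let $\mathrm{pos}(x)$ be its $i$-th coordinate. Let $B(x)$ be the non-empty set of bids that $\sigma$ makes in coordinate $i$ at the situations in $R_{i+1}(x)$.

From $x$, Player 1 can *extract* any bid in $B(x)$ by first playing rounds in greater coordinates. This neither changes $p_i$ nor answers pair $i$. After he accepts or refuses the bid, the play reaches the sink or returns to $X$.

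*Step 1: For every $\theta\in[L]$ there is an $x_\theta\in X$ with position $\theta$ and the following property. If $x\in X$ is reached from $x_\theta$ by extracting and refusing zero or more bids, then*
$$2^j\le\mathrm{pos}(x)-\theta+1\quad\text{for all }j\in B(x).\tag{6}$$

Suppose this fails for $\theta$. Then from every element of $X$ with position $\theta$, Player 1 can reach and accept a bid violating (6). This leads to a position of at most $\theta$. From an element with position less than $\theta$, every acceptance leads to a position of at most $\theta$. As $s\in X$ has position 0, he can avoid the sink forever, a contradiction.

For the next step, call the numbers $0,a,\dots,(q-1)a$ *scales*. For a scale $t$, a position is *$t$-marked* if some $x\in X$ with that position has $B(x)\subseteq\{t+1,\dots,t+a\}$. For $\theta<L/2$, a scale $t$ is *sparse at $\theta$* if the interval $[\theta,\theta+2^{t+a})$ contains fewer than $2^t$ positions that are $t$-marked. This interval lies within $[L]$, since $t+a\le K-1$.

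*Step 2: At most $q/2$ scales are sparse at any $\theta<L/2$.*

Starting from $x_\theta$, Player 1 treats the sparse scales in increasing order. When he begins with scale $t$, the position is less than $\theta+2^t$. By (6), all available bids are then at most $t$.

For $g=1,\dots,2^{a-1}-1$, he extracts a bid of at most $t$ and refuses it. He moves to a position in
$$[\,\theta+2g\cdot2^t,\ \theta+(2g+1)\cdot2^t\,)$$
that is not $t$-marked. Such a position exists by sparseness. The move is legal because the previous position was less than $\theta+(2g-1)2^t$. At the new situation $x$, all bids in $B(x)$ are at most $t+a$ by (6). As the position is not $t$-marked, one of them is at most $t$, so he can continue. He ends below $\theta+2^{t+a}$, as required for the next sparse scale.

Each sparse scale thus yields at least $4Ca$ many $i$-refusals, and pair $i$ is not answered in between. Since $C(K+1)\le2Caq$, there are at most $q/2$ sparse scales.

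*Step 3: Counting.* By Step 2, there are at least $qL/4$ pairs $(\theta,t)$ with $\theta<L/2$ such that $t$ is not sparse at $\theta$. The interval of such a pair contains at least $2^t$ positions that are $t$-marked. For fixed $t$, each position lies in at most $2^{t+a}$ of these intervals. Hence there are at least $qL/2^{a+2}$ pairs $(p,t)$ such that $p$ is $t$-marked.

Choose a witness $x\in X$ for each such pair. Every situation in $R_{i+1}(x)$ has $i$-th coordinate $p$, and its bid in that coordinate lies in $\{t+1,\dots,t+a\}$. So the sets $R_{i+1}(x)$ are pairwise disjoint subsets of $R_i(s)$. Applying the induction hypothesis to each of them gives (5). ∎

*Proof of Theorem 7.* Choose $a$ as in Lemma 9 and consider the games $\mathcal G_K$ with $K=aq+1$. For fixed $d$, each of $\log n$, $\log W$, and $\log b$ is $\Theta(K)$. By Lemma 8, a $C$-optimal strategy has cost at most $C(K+1)N$. It reaches the sink because it answers pair 0. As each $i$-refusal costs $N$ for pair $i$, it also satisfies the second assumption of Lemma 9. Its size is therefore $\Omega(K^{d-1})$. ∎

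### 4.3 Factors Close to One

The factor $C_d$ in Theorem 6 cannot be replaced by an arbitrary factor greater than one. This is a direct consequence of the following lower bound for approximate counting.

**Proposition 10** ([6, Theorem 1.4]). *Let $d\ge2$ and $\ell\ge3d$. Consider a deterministic read-once branching program that reads a word of length $\ell$ over $d$ letters from left to right. If it always outputs the number of occurrences of each letter with additive error at most $\ell/(3(d-1))$, then its width is at least $(\Omega(\ell/d))^{d-1}$.*

**Corollary 11.** *Fix $d\ge2$ and let $\delta=1/(9(d-1)^2)$. There is a family of positive request-response games with costs with $d$ pairs and unbounded finite optimal costs $b$ in which every $(1+\delta)$-optimal strategy has size $\Omega(b^{d-1})$.*

*Proof.* All pairs are requested initially. Player 1 picks $\ell$ letters from $[d]$, one after the other, along a path with parallel edges. Letter $c$ costs 2 for pair $c$ and 1 for all other pairs. Player 0 then picks a vector $y\in\mathbb N^d$ with sum $\ell$, which costs $\ell+1-y_c$ for pair $c$. The play ends in a sink that answers all pairs.

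If letter $c$ occurred $x_c$ times, then request $c$ costs $2\ell+1+x_c-y_c$. Since $x$ and $y$ have the same sum, the optimal cost is $b=2\ell+1\le3\ell$.

A $(1+\delta)$-optimal strategy ensures $x_c-y_c\le3\delta\ell$ for all $c$. As the differences sum to zero, it ensures $|x_c-y_c|\le3(d-1)\delta\ell=\ell/(3(d-1))$. Its memory updates and its final move form a branching program as in Proposition 10, whose width is at most the size of the strategy. ∎

## 5 Application: Reachability Games with Counters

A *$B$-reachability game* [2] consists of an arena, a target set $F$, and $k$ counters. Each edge increments, resets, or leaves unchanged each counter, and resets need not be nested. A play ends when it reaches $F$. Its cost is the largest counter value it attains, or $\infty$ if it never reaches $F$.

Fijalkow et al. show that the memory needed in these games cannot be bounded in terms of $k$ alone, even if the cost may grow by an arbitrary function. For sufficiently large constant factors, we obtain the exact order of growth.

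**Corollary 12.** *Fix $k\ge1$ and $C\ge C_{k+1}$. Every $B$-reachability game with $k$ counters, $n\ge2$ vertices, and finite optimal cost has a $C$-optimal strategy of size $O((\log n)^k)$. For infinitely many $n$ there is such a game in which every $C$-optimal strategy has size $\Omega((\log n)^k)$.*

*Proof.* For the upper bound, make the vertices of $F$ absorbing, identify parallel edges with the same counter actions, and subdivide every edge. We use $k+1$ pairs, all of which are requested at every original vertex and answered in $F$. Pair 0 has zero costs. For $c\ge1$, pair $c$ is also answered in the middle of every edge that resets counter $c$, and each increment of that counter costs 1 for it. This preserves the cost of every play. The new game has polynomially many vertices and $W=1$, so the second part of Theorem 6 applies.

For the lower bound, use the arena of $\mathcal G_K$ with the sink as target. Counter $i$ is incremented by $i$-refusals and is reset when pair $i$ is answered. By Lemma 8, the optimal cost is at most $K$. Hence Lemma 9 applies to every $C$-optimal finite-state strategy, and $K=\Theta(\log n)$. ∎

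## 6 Conclusion

For a fixed number $d\ge2$ of pairs, we have determined how much memory Player 0 needs in order to play a request-response game with costs optimally up to a sufficiently large constant factor. For positive costs the answer is $\Theta((\log b)^{d-1})$, whereas factors close to one require $\Omega(b^{d-1})$ states. The small strategies rely on weighted sums, as is common in bicriteria approximation [4]. They adapt the weights during the play and read most of their budgets off the current vertex.

Two questions remain open. First, we have not optimized the factor $C_d$. We do not know the least factor for which polylogarithmic memory suffices, nor whether it has to grow with $d$.

Second, our construction is effective, since the games $\mathcal H(x)$ are finite safety games, but these games have exponential size even for fixed $d$. We do not know whether, for fixed $d$, constant-factor optimal strategies of the size obtained here can be computed in polynomial time.

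## References

[1] T. Colcombet and C. Löding. Regular cost functions over finite trees. LICS 2010.

[2] N. Fijalkow, F. Horn, D. Kuperberg, and M. Skrzypczak. Trading bounds for memory in games with counters. ICALP 2015. arXiv:1709.03121.

[3] M. Vanden Boom. Weak cost monadic logic over infinite trees. MFCS 2011.

[4] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. Journal of Algorithms 28(1), 1998.

[5] N. Wallmeier, P. Hütten, and W. Thomas. Symbolic synthesis of finite-state controllers for request-response specifications. CIAA 2003.

[6] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[7] A. Weinert. Quantitative reductions and vertex-ranked infinite games. GandALF 2018. arXiv:1809.03887.

[8] A. Weinert and M. Zimmermann. Easy to win, hard to master: Optimal strategies in parity games with costs. Logical Methods in Computer Science 13(3), 2017. arXiv:1604.05543.
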